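# Rates of Convergence for Individual Components of Log-Spline Conditional Models

Claude

*Autonomous unpublished manuscript*

Let $\mathbf X\in[0,1]^M$ and $\mathbf Y\in[0,1]^N$ have a bounded joint log-density, and approximate the conditional log-density of $\mathbf Y$ given $\mathbf X$ by the best normalized hierarchical sum of terms in at most $d$ variables. For components of smoothness $p>d/2$, Stone (1991) obtained the $L_2$ rate $n^{-p/(2p+d)}$. Under the same conditions, we show that a component in $k$ variables can be estimated at the optimal rate $n^{-p/(2p+k)}$. The spline maximum likelihood estimate achieves this rate if also $p>d-k$. We then treat every $p>0$ for correctly specified models with known bounds, defining the components by Lebesgue measure. If the model contains all terms of order at most $d$, the minimax rate for a component in $k$ variables, $j\ge1$ of them responses, is $n^{-\alpha+o(1)}$, where
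$$\alpha=\min\Big\{\frac{p}{2p+k},\ \frac{p}{\min(M,d-j)},\ \frac{4p}{4p+d+k}\Big\}.$$

*AMS subject classifications.* Primary 62G07; secondary 62G20.

*Key words and phrases.* ANOVA decomposition, conditional density, polynomial splines, bias correction, minimax rate.

## 1. Introduction.

With one covariate and two responses, the conditional log-density splits as
$$\begin{aligned}\varphi(y_1,y_2\mid x)={}&\varphi_1(x)+\varphi_2(y_1)+\varphi_3(y_2)+\varphi_{12}(x,y_1)+\varphi_{13}(x,y_2)\\&+\varphi_{23}(y_1,y_2)+\varphi_{123}(x,y_1,y_2),\end{aligned}\tag{1}$$
where the first term is fixed by normalization. A fit is usually interpreted through its main effects and two-factor interactions, so their accuracy is of separate interest.

Stone (1991) fitted such expansions by splines and maximum conditional likelihood. His main theorem gives every component the rate of the whole fit, which is determined by the largest order $d$ in the model. If the terms of (1) have two derivatives, this rate is $n^{-2/7}$. The usual rates for functions of one and two variables are $n^{-2/5}$ and $n^{-1/3}$. Our first purpose is to show that these faster rates are attainable under Stone's conditions, whether or not the model is correct.

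Our second purpose is to find out when the high-order terms stop being harmless. There are two obstructions. An irregular covariate density can conceal the average of a term that involves many covariates. Also, the logarithm turns oscillations of a high-order term that are too fine to detect into a systematic low-order effect. For a correct model containing all terms up to a given order, we show that these two obstructions and the ordinary smoothing error together determine the minimax exponent.

## 2. Statement of Results.

Let $M,N\ge1$, and write $\mathbf Z=(\mathbf X,\mathbf Y)$ and $\mathbf z=(\mathbf x,\mathbf y)$. For $s\subset\{1,\dots,M+N\}$, let $|s|$ be its size, and put $\mathbf z_s=(z_l)_{l\in s}$, $s_X=s\cap\{1,\dots,M\}$ and $s_Y=s\setminus s_X$. A model is a nonempty collection $\mathcal S$ of sets with $s_Y\ne\emptyset$, such that $r\in\mathcal S$ whenever $r\subset s\in\mathcal S$ and $r_Y\neq\emptyset$. Put $d=\max_{s\in\mathcal S}|s|$.

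Let $(\cdot,\cdot)$ and $\|\cdot\|_2$ refer to Lebesgue measure. Let $A_l$ denote integration over $z_l$, and $A$ integration over $\mathbf y$. Define the orthogonal projections
$$\pi_s=\prod_{l\in s}(I-A_l)\prod_{l\notin s}A_l,\qquad \pi=\sum_{s\in\mathcal S}\pi_s .$$
Given $p>0$, let $m$ be the integer with $m<p\le m+1$. The norm $\|h\|_{(p)}$ is the sum of the supremum norms of the derivatives of $h$ of orders $0,\dots,m$ and the Hölder constants, with exponent $p-m$, of those of order $m$.

**CONDITION 1.** $\mathbf Z$ has a density $f_{\mathbf X}(\mathbf x)f(\mathbf y\mid\mathbf x)$ whose logarithm is bounded.

Put $\langle g,h\rangle=E[g(\mathbf Z)h(\mathbf Z)]$. The associated norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2$. Write $f_h=e^h/Ae^h$. Let $f^*$ maximize $E\log f_h(\mathbf Z)$ as $h$ ranges over sums of functions of $\mathbf z_s$, $s\in\mathcal S$, and put $\varphi^*=\log f^*$. Under Condition 1, $f^*$ exists and is essentially unique [Stone (1991), Theorem 1].

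**CONDITION 2.** $\varphi^*$ is bounded and equals a function of $\mathbf x$ plus $\sum_{s\in\mathcal S}\varphi_s^*$. Here $\varphi^*_s$ is a function of $\mathbf z_s$ that is $\langle\cdot,\cdot\rangle$-orthogonal to the square integrable functions of $\mathbf z_r$ for each $r\subsetneq s$. Moreover $\|\varphi_s^*\|_{(p)}<\infty$, where $p>d/2$.

Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent copies of $\mathbf Z$. Write "ave" for an average over observations, and put $\langle g,h\rangle_n=\operatorname{ave}g(\mathbf Z_i)h(\mathbf Z_i)$. Take the splines of degree $m$ on $K$ equal subintervals of $[0,1]$, with a fixed order of continuity or none. Let $J\asymp K$ be their dimension, and let $\mathcal G_s$ be their tensor product in the variables $\mathbf z_s$. Put
$$\mathcal G^+=\sum_{s\in\mathcal S}\mathcal G_s,\qquad \mathcal G_s^-=\sum_{r\subsetneq s}\mathcal G_r.$$
Maximize $l(g)=\operatorname{ave}\log f_g(\mathbf Z_i)$ over $\mathcal G^+$. Write the maximizer as a function of $\mathbf x$ plus $\sum_{s\in\mathcal S}\hat\varphi_s$, where $\hat\varphi_s\in\mathcal G_s$ is $\langle\cdot,\cdot\rangle_n$-orthogonal to $\mathcal G_s^-$. These are Stone's estimates.

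**CONDITION 3.** $J\to\infty$ and $J^{3d/2}\log n=o(n)$.

**THEOREM 1.** *Under Conditions 1–3, the estimates $\hat\varphi_s$ exist uniquely with probability tending to one, and*
$$\|\hat\varphi_s-\varphi_s^*\|=O_P\Big(J^{-p}+\sqrt{J^{|s|}/n}+\frac{J^d\log n}{n}\Big),\qquad s\in\mathcal S.$$

Stone's Theorem 2 gives $O_P(J^{-p}+\sqrt{J^d/n})$ when $J^{2d}=o(n^{1-\delta})$ for some $\delta>0$. Under that restriction our last term is $o(n^{-1/2})$, so $d$ is simply replaced by $|s|$.

**COROLLARY 1.** *Under Conditions 1 and 2, if $p>d-|s|$ and $J\asymp n^{1/(2p+|s|)}$, then $\|\hat\varphi_s-\varphi^*_s\|=O_P(n^{-p/(2p+|s|)})$.*

Indeed, $2p+|s|>p+d>3d/2$ in this case. A bias correction removes the extra requirement on $p$.

**THEOREM 2.** *Under Conditions 1 and 2, for each $s\in\mathcal S$ there is an estimate $\check\varphi_s$, computed from the sample, $\mathcal S$ and $p$, such that*
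$$\|\check\varphi_s-\varphi_s^*\|=O_P(n^{-p/(2p+|s|)}).$$

We now allow any $p>0$, but take the model to be correct and define its components by Lebesgue measure. Fix $B>0$ and put $\mathcal B=\{h:\pi h=h,\ \|h\|_{(p)}\le B\}$. Let $\mathcal F$ consist of the densities $f_{\mathbf X}f_h$ with $h\in\mathcal B$ and $|\log f_{\mathbf X}|\le B$. No smoothness is required of $f_{\mathbf X}$. For $s\in\mathcal S$ the target is $h_s=\pi_sh=\pi_s\log f$, and the minimax error is
$$R_n(s)=\inf_{\hat h_s}\sup_{\mathcal F}\big(E\|\hat h_s-h_s\|_2^2\big)^{1/2}.$$
Interpret $p/0$ as $\infty$, and put
$$w=\max_{r\in\mathcal S}|r_X|,\qquad w_s=\max_{s\subset r\in\mathcal S}|r_X|,\qquad d_s=\max_{s\subset r\in\mathcal S}|r|.$$

**THEOREM 3.** *Let $p>0$, $s\in\mathcal S$ and $0<\beta\le p/(2p+|s|)$. Then $R_n(s)=O(n^{-\beta})$ if either*
$$\text{(i)}\ \ \beta<\min\Big\{\frac pw,\frac{4p}{4p+d+|s|}\Big\}\qquad\text{or}\qquad\text{(ii)}\ \ \beta<\min\Big\{\frac p{w_{s_Y}},\frac{2p}{2p+d}\Big\}.$$

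**THEOREM 4.** *Let $p>0$ and $s\in\mathcal S$. Then $\liminf_n n^\beta R_n(s)>0$ in each of the cases*
$$\text{(i)}\ \ \beta=\frac p{2p+|s|},\qquad\text{(ii)}\ \ \beta=\frac{4p}{4p+d_s+|s|},\qquad\text{(iii)}\ \ \beta>\frac p{w_s}.$$
*The rate in Theorem 2 is also optimal. That is, for some $c>0$ and all large $n$, every estimate of $\varphi_s^*$ has error at least $cn^{-p/(2p+|s|)}$ with probability at least $1/8$ under some member of $\mathcal F$ with $\max_r\|\varphi_r^*\|_{(p)}\le B$.*

Call $\mathcal S$ *complete* if it contains every set $r$ with $|r|\le d$ and $r_Y\ne\emptyset$. In that case $d_s=d$ and $w_s=w_{s_Y}=\min(M,d-|s_Y|)$.

**COROLLARY 2.** *Suppose that $\mathcal S$ is complete, or that $w_s=w$ and $d_s=d$. Then, for every $p>0$,*
$$R_n(s)=n^{-\alpha+o(1)},\qquad\alpha=\min\Big\{\frac p{2p+|s|},\ \frac p{w_s},\ \frac{4p}{4p+d+|s|}\Big\}.$$
*If in addition $w_s<2p+|s|$ and $d<4p+3|s|$, then $R_n(s)\asymp n^{-p/(2p+|s|)}$.*

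The lower bounds come from Theorem 4. If $w_s=w$, the upper bounds come from Theorem 3(i). Otherwise $\mathcal S$ is complete and $w_s=d-|s_Y|$, so $2p+d\le(2p+|s|)+w_s$. Hence $2p/(2p+d)$ is at least the smaller of $p/(2p+|s|)$ and $p/w_s$, strictly so when these differ, and Theorem 3(ii) applies.

All three exponents occur. Take $p=1$, a saturated model, and the main effect of a response. Then $\alpha=1/3$ for $(M,N)=(1,2)$, $\alpha=1/9$ for $(9,1)$, and $\alpha=4/15$ for $(1,9)$. In the last two cases $p/(2p+d)=1/12$.

Outside Corollary 2, the bounds of Theorems 3 and 4 need not match. The estimates in Theorems 2 and 3 use many sample splits and are meant to establish rates, not for routine computation.

Stone's approach was developed by Stone (1994), Huang (1998, 2001) and Huang and Su (2021). Those papers bound the error of the whole fit, and their bounds for components, where given, have the same order. In regression, the idea of undersmoothing and then averaging to recover a low-dimensional rate is that of marginal integration [Linton and Nielsen (1995); Fan, Härdle and Mammen (1998)]. Ferrere, Bousquet, Gamboa and Loubes (2026) give minimax rates for recovering ANOVA components when the covariate density is known.

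Our third exponent is a function-valued counterpart of the exponent $4p/(4p+d)$ for integral functionals [Bickel and Ritov (1988); Birgé and Massart (1995)]. Expanding about a pilot estimate and estimating the multilinear terms, with a joint restriction on their resolutions, goes back to Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). Koltchinskii and Li (2023) use independent subsamples in such expansions. Lemma 4 is a bound of the type proved for a single spline space by de Boor (1976) and Huang (2003), and Lemma 5 uses the recursion of Robbins and Monro (1951). The lower bounds use Assouad's method [see Tsybakov (2009)] and moment matching as in Lepski, Nemirovski and Spokoiny (1999).

## 3. Proof of Theorem 1.

Throughout the proofs, $c$ and $C$ are positive constants that do not depend on $n$ or on the number of knots. Apply the equivalence of norms for polynomials on a cube to each $\pi_rg$ to get
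$$\|g\|_\infty\le CJ^{d/2}\|g\|_2,\qquad g\in\mathcal G^+.\tag{2}$$
A function of $\mathbf z_s$ with finite norm $\|\cdot\|_{(p)}$ lies within $CJ^{-p}$ of $\mathcal G_s$ in supremum norm [Schumaker (1981), Chapter 12]. Choose such approximations $g_s$ to $\varphi_s^*$, and put
$$\mathcal G=\pi\mathcal G^+,\qquad h^*=\pi\varphi^*,\qquad\bar g=\pi\sum_sg_s,\qquad\eta=\sqrt{J^d\log n/n}.$$
Then $f_{h^*}=f^*$ and $\|\bar g-h^*\|_\infty\le CJ^{-p}$. For $g\in\mathcal G^+$ the difference $g-\pi g$ depends only on $\mathbf x$, so it suffices to maximize $l$ over $\mathcal G$.

Let $|v|_n^2=\operatorname{ave}(Av^2)(\mathbf X_i)$. Let $H_n(v,v')$ be the average over $i$ of the covariance of $v(\mathbf X_i,\cdot)$ and $v'(\mathbf X_i,\cdot)$ under $f^*(\cdot\mid\mathbf X_i)$, and put $H=EH_n$. Since $Av=0$ on $\mathcal G$, we have $H(v,v)\asymp\|v\|_2^2$ there.

**LEMMA 1.** *If $\eta\to0$, then $\langle\cdot,\cdot\rangle_n$, $H_n$ and the bilinear form of $|\cdot|_n^2$ differ from their expectations by $O_P(\eta)$ in operator norm on $(\mathcal G^+,\|\cdot\|_2)$.*

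PROOF. Each is an average of independent, identically distributed, nonnegative definite matrices of dimension $O(J^d)$. These have norm at most $CJ^d$, by (2), and their mean has norm at most $C$. Hence their second moment has norm at most $CJ^d$. The matrix Bernstein inequality [Tropp (2012), Theorem 1.4] bounds the probability of a deviation larger than $t\le1$ by $CJ^d\exp(-cnt^2/J^d)$. □

The derivative of $l$ at $g$ in the direction $v$ is
$$S_g(v)=\operatorname{ave}[v(\mathbf Z_i)-A(vf_g)(\mathbf X_i)].$$
The optimality of $f^*$ gives $ES_{h^*}(v)=0$ for $v\in\mathcal G$. Define $\xi\in\mathcal G$ by $H(\xi,v)=S_{h^*}(v)$, $v\in\mathcal G$. For any square integrable $v$, we have $(\xi,v)=S_{h^*}(v')$ with a nonrandom $v'\in\mathcal G$ satisfying $\|v'\|_2\le C\|v\|_2$. Thus
$$E(\xi,v)^2\le C\|v\|_2^2/n.\tag{3}$$

**LEMMA 2.** *With probability tending to one, $l$ has a unique maximizer $\hat g$ in $\mathcal G$. Moreover $\|\hat g-\bar g-\xi\|_2=O_P(J^{-p}+\eta^2)$.*

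PROOF. By (2), $\xi(\mathbf z)=S_{h^*}(v')$ with $\|v'\|_2\le CJ^{d/2}$ and $\|v'\|_\infty\le CJ^d$. The supremum of a spline is at most a constant times its maximum on a suitable grid of $O(J^{M+N})$ points. Bernstein's inequality therefore gives $\|\xi\|_\infty=O_P(\eta)$.

For uniformly bounded $u$, Taylor's formula gives
$$\big|f_{h^*+u}-f^*-f^*\{u-A(f^*u)\}\big|\le C(u^2+Au^2).\tag{4}$$
Consequently
$$|S_{h^*+u}(v)-S_{h^*}(v)+H_n(u,v)|\le C|u^2|_n|v|_n.$$
Fix $a>0$, and let $v\in\mathcal G$ have norm $\|v\|_2=t=a(J^{-p}+\eta^2)$. By (2) and Conditions 2 and 3, $\|v\|_\infty\to0$ uniformly. For $u=\bar g-h^*+\xi+v$,
$$|u^2|_n\le C(J^{-2p}+\|\xi\|_\infty^2+\|v\|_\infty|v|_n).$$
Lemma 1 now gives, uniformly in $v$,
$$S_{\bar g+\xi+v}(v)\le-\{c-o_P(1)\}t^2+t\,O_P(J^{-p}+\eta^2),$$
where the $O_P$ term does not depend on $a$. For large $a$ and $n$, the right side is negative with probability as close to one as desired. By concavity, $l$ then attains its maximum within distance $t$ of $\bar g+\xi$. Finally, $l$ is strictly concave on $\mathcal G$ whenever $|\cdot|_n$ is a norm there, and this has probability tending to one by Lemma 1. □

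It remains to extract the components. Let $Q_s$ be the $\langle\cdot,\cdot\rangle$-projection onto $\mathcal G_s^-$. Let $\Gamma_sg$ be the $s$ component of $g\in\mathcal G^+$ when orthogonality is taken relative to $\langle\cdot,\cdot\rangle$. The operator $\pi_s$ annihilates $\mathcal G_r$ unless $r\supset s$, and $I-\pi_s$ maps $\mathcal G_s$ into $\mathcal G_s^-$. Hence the components are determined by the recursion
$$\Gamma_s=(I-Q_s)\pi_s\Big(I-\sum_{s\subsetneq r\in\mathcal S}\Gamma_r\Big).$$
The empirical versions $\hat Q_s$ and $\hat\Gamma_s$ satisfy the same recursion, and $\hat\varphi_s=\hat\Gamma_s\hat g$. By Lemma 1, $\hat Q_s-Q_s$ has norm $O_P(\eta)$ on $\mathcal G^+$. Therefore $\Gamma_s$ has bounded norm, and $\hat\Gamma_s-\Gamma_s$ has norm $O_P(\eta)$.

The rank of $\Gamma_s$ is at most $J^{|s|}$. If a random $\zeta\in\mathcal G^+$ satisfies the bound (3), summation over orthonormal bases gives $E\|\Gamma_s\zeta\|_2^2\le CJ^{|s|}/n$ and $E\|\zeta\|_2^2\le CJ^d/n$. Thus
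$$\|\hat\Gamma_s\zeta\|_2=O_P\big(\sqrt{J^{|s|}/n}+\eta^2\big).\tag{5}$$
This applies to $\xi$, so by Lemma 2 only $\hat\Gamma_s\bar g=\hat\Gamma_s\sum_rg_r$ is left to consider.

Put $g_r'=g_r-Q_rg_r$. Since $Q_r\varphi^*_r=0$, we have $\|g'_r-g_r\|_2\le CJ^{-p}$. By (2), $g'_r$ is uniformly bounded. Define $\zeta_r\in\mathcal G_r^-$ by
$$\langle\zeta_r,v\rangle=\langle g'_r,v\rangle_n,\qquad v\in\mathcal G_r^-.$$
The right side has mean zero, so $\zeta_r$ satisfies (3). By Lemma 1, $\|\hat Q_rg'_r-\zeta_r\|_2=O_P(\eta^2)$. Since $g_r'-\hat Q_rg_r'$ is its own empirical $r$ component,
$$\hat\Gamma_s\sum_rg'_r=g'_s-\hat Q_sg'_s+\sum_r\hat\Gamma_s\hat Q_rg'_r .$$
Here $\|g'_s-\varphi_s^*\|_2\le CJ^{-p}$ and $E\|\zeta_s\|_2^2\le CJ^{|s|}/n$. Applying (5) to each $\zeta_r$ finishes the proof of Theorem 1.

## 4. Proof of Theorem 2.

For a random function $g$, put $\nu(g)=\sup_{\mathbf z}\{Eg(\mathbf z)^2\}^{1/2}$. We will repeatedly use the property
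$$\operatorname{var}\,(g,v)\le C\|v\|_2^2/n\quad\text{for all nonrandom }v.\tag{6}$$
A *form* of degree $i$ is an expression $T(g_1,\dots,g_i)$ in which each argument occurs exactly once. It is built from pointwise products, the operators $A_l$, and multiplication by nonrandom uniformly bounded functions. It is *pure* if the last operation is not used.

**LEMMA 3.** *Let $g_1,\dots,g_i$ be independent and satisfy (6). Suppose that $\|Eg_a\|_\infty\le\theta\le\nu_a$ and $\nu(g_a)\le\nu_a$ for each $a$. Then $T=T(g_1,\dots,g_i)$ has mean $T(Eg_1,\dots,Eg_i)$, and*
$$\nu(T)\le C\prod_{a\ge1}\nu_a,\qquad\operatorname{var}\,(T,v)\le\frac{C\|v\|_2^2}{n}\prod_{a\ge2}\nu_a^2 .$$

PROOF. The formula for the mean follows from multilinearity. The functional $\nu$ is submultiplicative on independent factors and, by Minkowski's inequality, is not increased by $A_l$. This gives the first bound. Next,
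$$T-ET=\sum_aT(Eg_1,\dots,Eg_{a-1},g_a-Eg_a,g_{a+1},\dots,g_i).$$
As a function of its $a$th argument, $T$ is a composition of averages and multiplications. Each multiplier is nonrandom or is a form in a group of the other arguments, and these groups are disjoint. Taking adjoints, we can write the inner product of the $a$th summand with $v$ as $(g_a-Eg_a,v')$, with $v'$ independent of $g_a$.

For independent $G$ and $G'$ we have $E\|GG'\|_2^2\le\nu(G)^2E\|G'\|_2^2$. Hence
$$E\|v'\|_2^2\le C\|v\|_2^2\,\theta^{2(a-1)}\prod_{a'>a}\nu_{a'}^2 .$$
Apply (6) conditionally on $v'$, and use $\theta\le\nu_{a'}$. □

From now on the splines have no continuity constraints. Let $P_K$ be the Lebesgue projection onto the piecewise polynomials of degree $m$ in each variable on cubes of side $1/K$. It commutes with every $\pi_r$, is bounded in supremum norm, and satisfies
$$\|h-P_Kh\|_\infty\le CK^{-p}\|h\|_{(p)}.\tag{7}$$

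In this section $K$ is a power of two, and we display it in the notation for the spline spaces. Choose $K_0\le K_*$ with $K_0\asymp n^{1/(2p+d)}$ and $K_*\asymp n^{1/(2p+|s|)}$. Since $p>d/2$, there is a $\gamma>0$ such that
$$K_0^{d/2-p}+\sqrt{K_*^d\log n/n}=O(n^{-\gamma}).$$

Use half the sample to compute the maximum likelihood estimate $\tilde g\in\mathcal G(K_0)$, the inner product $\langle\cdot,\cdot\rangle_n$, and the form $\tilde H$ obtained from $H_n$ by substituting $f_{\tilde g}$ for $f^*$. By Lemmas 1 and 2, (2) and (3), the following statements hold with probability arbitrarily close to one when $C$ and $n$ are large:

- $\|\tilde g-h^*\|_2\le CK_0^{-p}$ and $\|\tilde g-h^*\|_\infty\le Cn^{-\gamma}$.
- On $\mathcal G^+(K_*)$, the forms $\tilde H$ and $\langle\cdot,\cdot\rangle_n$ are within $Cn^{-\gamma}$ of $H$ and $\langle\cdot,\cdot\rangle$.

We condition on such a half sample. The other half is divided into a bounded number of blocks of size comparable to $n$.

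Let $h$ be a sum of functions of $\mathbf z_r$, $r\in\mathcal S$, with $\|h\|_{(p)}\le C$. For $K\le K_*$, call a random $g\in\mathcal G^+(K)$ *$K$-good for $h$* if it satisfies (6) and $\|Eg-h\|_2\le CK^{-p}$. By (2) and (7), such a function also satisfies
$$\|Eg-h\|_\infty\le\nu(g-h)\le C\big(K^{d/2-p}+\sqrt{K^d/n}\big).\tag{8}$$

The function $\tilde g$ is $K_0$-good for $h^*$. Suppose that $g\in\mathcal G(K)$ is $K$-good for $h^*$, where $K\ge K_0$. Let $K'$ be the largest power of two not exceeding $\min(K_*,Kn^{\gamma/p})$. We construct a $K'$-good estimate.

Fix $k$ with $(k+1)\gamma\ge1/2$. The Taylor polynomial of degree $k$ of
$$\delta\mapsto f_{\tilde g+\delta}=f_{\tilde g}e^\delta/A(f_{\tilde g}e^\delta)$$
is $f_{\tilde g}$ plus a linear combination of forms $T(\delta,\dots,\delta)$. Insert independent copies of $g-\tilde g$, computed from separate blocks, as the arguments of each form, and call the result $\hat f$. By (8) and Lemma 3, $\hat f$ satisfies (6), $\nu(\hat f)\le C$, and $\|E\hat f-f_{Eg}\|_\infty\le Cn^{-1/2}$.

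With a fresh block, define $g'\in\mathcal G(K')$ by
$$\tilde H(g'-g,v)=\operatorname{ave}[v(\mathbf Z_i)-A(v\hat f)(\mathbf X_i)],\qquad v\in\mathcal G(K').\tag{9}$$
Conditioning on $\hat f$ shows that the right side has variance at most
$$C\{1+\nu(\hat f)^2\}\|v\|_2^2/n+\operatorname{var}\,(\hat f,vf_{\mathbf X})\le C\|v\|_2^2/n.$$
Thus $g'$ satisfies (6). By the optimality of $f^*$, (4) and (8), the right side of (9) has mean
$$(f^*-E\hat f,vf_{\mathbf X})=H(h^*-Eg,v)+O(n^{-\gamma}K^{-p}+n^{-1/2})\|v\|_2.$$
Replace $h^*$ by $P_{K'}h^*$ and then $H$ by $\tilde H$. This gives
$$|\tilde H(Eg'-P_{K'}h^*,v)|\le C(K')^{-p}\|v\|_2,$$
so $g'$ is $K'$-good. A bounded number of repetitions yields a $K_*$-good estimate of $h^*$.

We next construct $K_*$-good estimates $\check\varphi_r\in\mathcal G_r(K_*)$ of $\varphi_r^*$, by downward induction on $|r|$. The identity
$$\pi_r\varphi_r^*=\pi_r\Big(h^*-\sum_{r\subsetneq t\in\mathcal S}\varphi_t^*\Big)$$
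and the induction hypothesis provide a $K_*$-good estimate $\hat\psi\in\mathcal G_r(K_*)$ of $\pi_r\varphi^*_r$. The function $\lambda=\pi_r\varphi_r^*-\varphi_r^*$ is a sum of functions of proper subsets of $\mathbf z_r$, and $\|\lambda\|_{(p)}\le C$. The zero function is $1$-good for it.

Given a $K$-good $g\in\mathcal G_r^-(K)$ for $\lambda$, take $K'$ as before. With a fresh block, define $g'\in\mathcal G_r^-(K')$ by
$$\langle g'-g,v\rangle_n=\operatorname{ave}(\hat\psi-g)(\mathbf Z_i)v(\mathbf Z_i),\qquad v\in\mathcal G_r^-(K').$$
By (8), $\nu(\hat\psi-g)\le C$, so the right side has variance at most $C\|v\|_2^2/n$. Since $\langle\varphi_r^*,v\rangle=0$, its mean is $\langle\lambda-Eg,v\rangle+O(K_*^{-p})\|v\|_2$. The argument following (9) shows that $g'$ is $K'$-good for $\lambda$. Continue until $K=K_*$, and put $\check\varphi_r=\hat\psi-g$.

Finally, sum (6) over an orthonormal basis of $\mathcal G_s(K_*)$. The conditional mean squared error of $\check\varphi_s$ is at most $C(K_*^{-2p}+K_*^{|s|}/n)$, which proves Theorem 2.

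## 5. Proof of Theorem 3.

All bounds in this section are uniform over $\mathcal F$. The first two lemmas remove the effect of the unknown covariate density.

Fix integers $q\ge1$ and $m',w'\ge0$, and let $b\ge2$ be an integer that may depend on $n$. For $\mathbf j\in\{0,\dots,q\}^M$, *grid $\mathbf j$* divides the $x_l$ axis into $b^{j_l}$ equal intervals. Let $\mathcal V_{\mathbf j}$ be the space of piecewise polynomials on this grid, of degree $m'$ in each variable. Put
$$\mathcal V=\sum_{j_1+\dots+j_M\le w'q}\mathcal V_{\mathbf j}.$$
Let $P^l_j$ be the Lebesgue projection in the variable $x_l$ at level $j$, with $P^l_{-1}=0$. The operators $\prod_l(P^l_{j_l}-P^l_{j_l-1})$ split $\mathcal V$ orthogonally into a bounded number of subspaces of the $\mathcal V_{\mathbf j}$ in this sum. Hence the kernel $\kappa$ of the Lebesgue projection onto $\mathcal V$ satisfies
$$\kappa(\mathbf x,\mathbf x)\le Cb^{w'q}.\tag{10}$$

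**LEMMA 4.** *Let $|\log\rho(\mathbf x)|\le4B$, and let $\Pi$ be the $L_2(\rho)$-projection onto $\mathcal V$. Then $\|\Pi u\|_\infty\le C\|u\|_\infty$, where $C$ does not depend on $b$ or $\rho$.*

PROOF. Let $|u|\le1$ and $g=\Pi u$. Write $|g|_D$ for the root mean square of $g$ over a box $D$, and let $a(\mathbf j)$ be its maximum over the boxes of grid $\mathbf j$. Fix $\mathbf j\in\{0,\dots,q\}^M$ and one of its boxes $D$. Put
$$g_1=\prod_l(I-P^l_{j_l-1})g,\qquad g_2=g-g_1.$$
The operator defining $g_1$ preserves $\mathcal V_{\mathbf i}$ if $\mathbf i\ge\mathbf j$ and annihilates it otherwise. Multiplication by $1_D$ also preserves $\mathcal V_{\mathbf i}$ if $\mathbf i\ge\mathbf j$. Hence $1_Dg_1\in\mathcal V$. It follows that $\int_Dg_1(g_1+g_2-u)\rho=0$, so $|g_1|_D\le C(1+|g_2|_D)$.

The function $g_2$ is a signed sum of the functions $g^t=\prod_{l\in t}P^l_{j_l-1}g$ over nonempty sets $t\subset\{l:j_l\ge1\}$. Let $D'\supset D$ be the box of grid $\mathbf j-1_t$. On $D'$, the function $g^t$ is an orthogonal projection of $g$ and is a polynomial in the variables $\mathbf x_t$. Therefore
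$$|g^t|_D\le C|g^t|_{D'}\le Ca(\mathbf j-1_t).$$
We conclude that $a(\mathbf j)\le C\{1+\sum_ta(\mathbf j-1_t)\}$. An induction of at most $Mq+1$ steps bounds $a(q,\dots,q)$. Since $g$ is a polynomial on each box of that grid, the lemma follows. □

Given $\tilde h\in\mathcal B$, put $\delta=h-\tilde h$ and $u=f_\delta$. Then
$$f_{\mathbf X}f_he^{-\tilde h}=\rho u,\qquad\rho=f_{\mathbf X}Ae^\delta/Ae^h,\qquad|\log\rho|\le4B.\tag{11}$$
We let $\Pi$ act on $\mathbf x$ for each fixed $\mathbf y$. We say that a function of $\mathbf z$ lies in $\mathcal V$ if it does so for each fixed $\mathbf y$.

**LEMMA 5.** *Suppose that $b^{w'q}=O(n^{1-\epsilon})$ for some $\epsilon>0$. From $n$ observations and a nonrandom $\tilde h\in\mathcal B$ one can compute a random signed measure $U$ with the following properties. For bounded $v$,*
$$EU(v)=(\bar u,v),\qquad\operatorname{var}U(v)\le C\|v\|_2^2/n,$$
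*where $\|\bar u-\Pi u\|_\infty\le C/n$.*

PROOF. We define $U(v)$ for $v$ in $\mathcal V$, and extend it by first applying the Lebesgue projection onto $\mathcal V$. Put
$$v_{\mathbf x}(\mathbf x',\mathbf y)=\kappa(\mathbf x,\mathbf x')v(\mathbf x,\mathbf y),\qquad Gv=\int v_{\mathbf x}\rho(\mathbf x)\,d\mathbf x,\qquad\tau=e^{-4B}.$$
Then $Gv$ is the Lebesgue projection of $\rho v$ onto $\mathcal V$. So $G$ is symmetric and $0\le I-\tau G\le1-\tau^2$.

Let $L$ be the least integer with $(1-\tau^2)^L\le n^{-2}$. Take disjoint blocks of sizes $n_t=\lfloor n/\{2(L-t)^2\}\rfloor$, $0\le t<L$. Starting with $U_0=0$, use block $t$ to form
$$U_{t+1}(v)=U_t(v)+\tau\operatorname{ave}e^{-\tilde h(\mathbf Z_i)}\{v(\mathbf Z_i)-U_t(v_{\mathbf X_i})\}.$$
Put $\Delta_t(v)=U_t(v)-(\Pi u,v)$. By (11) and the identity $(u,\rho v)=(\Pi u,Gv)$,
$$E[\Delta_{t+1}(v)\mid U_t]=\Delta_t(v-\tau Gv).\tag{12}$$

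Suppose that $E\Delta_t(v)^2\le\sigma_t^2\|v\|_2^2$ for all $v$; we may take $\sigma_0=C$. By Lemma 4,
$$|(\Pi u,v_{\mathbf x})|=|A(v\,\Pi u)(\mathbf x)|\le C\{(Av^2)(\mathbf x)\}^{1/2}.$$
By (10), $E\Delta_t(v_{\mathbf x})^2\le Cb^{w'q}\sigma_t^2(Av^2)(\mathbf x)$. These two bounds control the conditional variance of the update. Together with (12), they give
$$E\Delta_{t+1}(v)^2\le\Big\{(1-\tau^2)^2\sigma_t^2+\frac{C(1+b^{w'q}\sigma_t^2)}{n_t}\Big\}\|v\|_2^2.$$
Since $b^{w'q}/n_t\to0$ uniformly in $t$, for large $n$ we may take
$$\sigma_{t+1}^2=(1-\tau^2)\sigma_t^2+C(L-t)^2/n.$$
Hence $\sigma_L^2\le C/n$. Put $U=U_L$. By (12), $\bar u=\Pi u-(I-\tau G)^L\Pi u$. For each $\mathbf y$ the last term has $L_2$ norm $O(n^{-2})$, so by (10) its supremum is $O(1/n)$. □

If $P$ is the orthogonal projection onto the span of finitely many bounded orthonormal functions $e_i$, write $PU=\sum_iU(e_i)e_i$. This function has mean $P\bar u$ and satisfies (6). If the range of $P$ lies in that of $\pi P_K$, then (2) gives
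$$\operatorname{var}(PU)(\mathbf z)\le CK^d/n.\tag{13}$$
Also, by Lemma 4,
$$\|\bar u-u\|_\infty\le C\inf_{v\text{ in }\mathcal V}\|u-v\|_\infty+C/n.\tag{14}$$

**LEMMA 6.** *For $0<\gamma<p/(2p+d)$ there is an estimate $\tilde h\in\mathcal B$ such that $P(\|\tilde h-h\|_\infty>n^{-\gamma})=O(1/n)$.*

PROOF. For $h'\in\mathcal B$ we have $A(h-h')=0$, and hence
$$c\|h-h'\|_2^2\le E\log(f_h/f_{h'})(\mathbf Z)\le2\|h-h'\|_\infty.$$
The set $\mathcal B$ is compact in supremum norm. So, for fixed $\epsilon>0$, the left side is bounded away from zero when $\|h-h'\|_\infty\ge\epsilon$. Maximize the likelihood of half the sample over a sufficiently fine fixed net in $\mathcal B$. By Hoeffding's inequality, the resulting error is at most $\epsilon$ except with exponentially small probability.

We next improve a given $\tilde h$. Apply Lemma 5 to $\lfloor n/\log^3n\rfloor$ fresh observations, with
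$$q=1,\qquad m'=m,\qquad w'=w,\qquad b=K=\lceil n^{1/(2p+d)}\rceil.$$
Since $A\delta=0$, we have $u=1+\delta+O(\|\delta\|_\infty^2)$. Also $1+P_K\delta$ lies in $\mathcal V$. By (7), (13) and (14), $\pi P_KU$ estimates $\delta$ at each point with bias $O(\|\delta\|^2_\infty+K^{-p})$ and variance $O(K^{-2p}\log^3n)$.

At each point of a grid of mesh $n^{-1/\min(p,1)}$, take the median of $\lceil C\log n\rceil$ independent copies of $\tilde h+\pi P_KU$. From a finite $1/n$-net in $\mathcal B$, choose the function whose largest distance from these medians is smallest. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-n^{-2}$ its uniform error is at most
$$C_1\big(\|\delta\|_\infty^2+K^{-p}\log^{3/2}n\big).$$
Take $\epsilon=1/(2C_1)$ and repeat this step $\lceil\log_2n\rceil$ times. The repetitions use $o(n)$ observations and leave an error of order $K^{-p}\log^{3/2}n$. □

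Compute $\tilde h$ from half the sample, and condition on a value with $\|\delta\|_\infty\le Cn^{-\gamma}$. We truncate the final estimate at $\pm2^{|s|}B$. This cannot increase its error, and the exceptional event then contributes only $O(1/n)$ to its mean squared error. Put $J=\lceil n^{\beta/p}\rceil$. Since $\beta\le p/(2p+|s|)$,
$$J^{-2p}+J^{|s|}/n\le Cn^{-2\beta}.\tag{15}$$

*Case* (ii). Take $\gamma=\beta/2$, $q=1$, $m'=m$, $w'=w_{s_Y}$ and $b=J$, and put
$$\hat h_s=\pi_s\tilde h+\pi_sP_JU.$$
Let $\pi'$ be the product of those factors of $\pi_s$ that act on response variables. It commutes with $\Pi$, and $\pi_s=\pi_s\pi'$. Moreover
$$\pi'u=\sum_{r\in\mathcal S:\,r_Y=s_Y}\pi_r\delta+O(n^{-\beta}),$$
which is within $Cn^{-\beta}$ of a function in $\mathcal V$. Lemmas 4 and 5 give $\|\pi_s\bar u-\pi_s\delta\|_\infty\le Cn^{-\beta}$. So the bias of $\hat h_s$ is $O(n^{-\beta})$ and its integrated variance is $O(J^{|s|}/n)$. Now use (15).

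*Case* (i). Take $\gamma=p/(4p+2d)$, and fix $k\ge2$ with $(k+1)\gamma\ge1/2$. Put $\gamma'=\min(\gamma,\beta)$. Choose $\vartheta>\beta/p$ so close to $\beta/p$ that
$$\vartheta w<1,\qquad\vartheta\le\frac4{4p+d+|s|},\qquad\vartheta|s|-1-2\gamma'\le-2\beta.\tag{16}$$
Fix $q$ with $p\vartheta(1-k/q)\ge\beta$. Put $b=\lfloor n^{\vartheta/q}\rfloor$, $m'=km$ and $w'=w$. Lemma 5 applies by (16).

Expansion of $u=e^\delta/Ae^\delta$ gives, in supremum norm,
$$u=1+\delta+F(\delta)+O(n^{-1/2}),\tag{17}$$
where $F$ is a fixed linear combination of pure forms of degrees $2,\dots,k$ with equal arguments. Put $\mu=\pi u$, so that $\|\mu\|_{(p)}\le C$ and $\|\mu\|_\infty\le Cn^{-\gamma}$. Substitute the equation $\delta=\mu-\pi F(\delta)+O(n^{-1/2})$ into itself repeatedly, discarding terms of degree above $k$. This gives
$$\delta=\mu+\Psi(\mu)+O(n^{-1/2}),\tag{18}$$
where $\Psi$ is another such linear combination, determined by $\mathcal S$ and $k$.

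Put $D_0=P_1$ and $D_j=P_{b^j}-P_{b^{j-1}}$ for $j\ge1$. For a form of degree $i\le k$, define its truncation by
$$T^q(g_1,\dots,g_i)=\sum_{j_1+\dots+j_i\le q}T(D_{j_1}g_1,\dots,D_{j_i}g_i).$$
If $\|g\|_{(p)}\le C$, then $\|D_jg\|_\infty\le Cb^{-(j-1)p}$. Summing the omitted terms gives
$$\|T(g,\dots,g)-T^q(g,\dots,g)\|_\infty\le Cb^{-p(q-k)}\le Cn^{-\beta}.\tag{19}$$

We claim that $T^q(\delta,\dots,\delta)$ lies in $\mathcal V$ when $T$ is pure. Expand $\delta=\sum_r\pi_r\delta$. The term $T(D_{j_1}\pi_{r_1}\delta,\dots,D_{j_i}\pi_{r_i}\delta)$ is piecewise polynomial of degree at most $km$ in each variable. Its level in $x_l$ is at most $\sum_{a:\,l\in r_a}j_a$, and these levels add up to at most $wq$. This proves the claim. From (14), (17) and (19) we obtain
$$\|\bar u-u\|_\infty\le Cn^{-\beta}.\tag{20}$$

Compute independent copies $U^1,\dots,U^k$ of $U$ from blocks of size comparable to $n$. Obtain $\hat\Psi$ from $\Psi$ by replacing each of its forms $T$ by $T^q(\pi U^1,\dots,\pi U^i)$. This is defined because each $D_j\pi$ is an orthogonal projection of finite rank. Put
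$$\hat h_s=\pi_s\tilde h+\pi_sP_JU^1+\pi_s\hat\Psi .$$
By independence, (7) and (18)–(20), the bias of $\hat h_s$ is $O(n^{-\beta})$. The integrated variance of $\pi_sP_JU^1$ is covered by (15).

The function $\hat\Psi$ is a linear combination of a bounded number of terms $T(g_1,\dots,g_i)$, where $i\ge2$ and $g_a=D_{j_a}\pi U^a$. Consider one of them. Put $K_a=b^{j_a}$, and relabel the arguments so that $K_1\ge\dots\ge K_i$. We have $K_1\cdots K_i\le n^\vartheta$. By (13) and (20),
$$\|Eg_a\|_\infty\le Cn^{-\gamma'},\qquad\nu(g_a)^2\le C(n^{-2\gamma'}+K_a^d/n).$$
Since $T$ is pure, $\pi_sT$ lies in a nonrandom space of dimension $O(K_1^{|s|})$. By Lemma 3, its integrated variance is at most
$$\frac{CK_1^{|s|}}n\prod_{a=2}^i\Big(n^{-2\gamma'}+\frac{K_a^d}n\Big)\le Cn^{\vartheta|s|-1-2\gamma'}+C\sum_{l=1}^{i-1}\frac{K_1^{|s|}(K_2\cdots K_{l+1})^d}{n^{l+1}}.\tag{21}$$
The first term on the right is $O(n^{-2\beta})$ by (16).

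For the $l$th term of the sum, put $R=K_1\cdots K_{l+1}$. Since $K_1\ge R^{1/(l+1)}$ and $|s|\le d$, its numerator satisfies
$$R^dK_1^{|s|-d}\le n^{\vartheta(ld+|s|)/(l+1)}.$$
For $l\ge1$, comparison of the coefficients of $p$, $d$ and $|s|$ shows that
$$4\{2p(l+1)+ld+|s|\}\le(l+1)^2(4p+d+|s|).$$
By (16), the $l$th term is therefore at most $n^{-2p\vartheta}\le n^{-2\beta}$. Thus (21) is $O(n^{-2\beta})$, and Theorem 3 follows.

## 6. Proof of Theorem 4.

Let $K$ be a large even integer, and put $\epsilon=c_0K^{-p}$. A *cell* is a cube of the regular grid of mesh $1/K$. A function on the unit cube is *placed* on a cell by translating and rescaling its argument and extending it by zero.

Each conditional density $f$ below is a function of $\mathbf z_r$ for some $r\in\mathcal S$. Moreover $(f-1)/\epsilon$ is a sum of smooth bumps placed on different cells, with bounded coefficients. Hence $f=f_h$ with $h=\pi\log f$, and
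$$\|\log f\|_{(p)}+\|f\log f\|_{(p)}\le Cc_0.\tag{22}$$
So $h\in\mathcal B$ when $c_0$ is small.

Cases (i) and (ii) use $f_{\mathbf X}=1$ and the following version of Assouad's argument. Attach independent fair two-valued variables $\omega_j$ to the cells for $\mathbf z_s$. Let $e_j$ be copies of a fixed bounded function placed on these cells, with $\pi_se_j=e_j$. Suppose that
$$(\log f,e_j)=\lambda K^{-|s|}\omega_j,\tag{23}$$
and that changing one $\omega_j$ changes the law of the sample by at most $1/2$ in total variation. Given an estimate of $h_s$, recover each $\omega_j$ by rounding in (23). Each decision is wrong with probability at least $1/4$. So, with probability at least $1/8$, at least one eighth of them are wrong. By Bessel's inequality, the $L_2$ error is then at least $c|\lambda|$.

Let $\chi$ be a nonzero smooth function with compact support in $(0,1)$, such that $|\chi|\le1$ and $\chi(1-t)=-\chi(t)$. Let $\chi_j$ be its tensor power placed on cell $j$.

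*Case* (i). Take $\omega_j=\pm1$, $e_j=\chi_j$ and
$$f=1+\epsilon\sum_j\omega_j\chi_j(\mathbf z_s).$$
Then (23) holds with $\lambda\asymp\epsilon$. Changing one sign gives a Kullback–Leibler divergence of at most $Cn\epsilon^2K^{-|s|}$. By Pinsker's inequality we may take $K\asymp n^{1/(2p+|s|)}$, which proves (i).

The same family proves the assertion about $\varphi_s^*$. Put
$$\psi=(I-\pi_s)(f\log f)=\sum_{t\subsetneq s}\pi_t(f\log f).$$
Reflecting one coordinate of $\mathbf z_s$ within its interval changes the sign of $f-1$. The function $\psi$ is a combination of integrals of $f\log f$, each over at least one coordinate of $\mathbf z_s$. Reflection of an integrated coordinate undoes the sign change, so $\psi$ is invariant under these reflections. Hence
$$A_l(f\psi)=A_l\psi=A_l(f\log f),\qquad l\in s.$$
Thus $\log f-\psi$ is $\langle\cdot,\cdot\rangle$-orthogonal to all functions of proper subsets of $\mathbf z_s$. All proper marginals of $\mathbf Z_s$ are uniform. It follows that $\varphi_s^*=\log f-\psi$, that $\varphi_t^*=\pi_t(f\log f)$ for $t\subsetneq s$, and that the other components vanish. By (22), these components have norm $\|\cdot\|_{(p)}$ at most $B$ for small $c_0$. Since $(\varphi_s^*,e_j)=(\log f,e_j)$, the preceding argument applies to estimates of $\varphi_s^*$.

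*Case* (ii). If $d_s=|s|$, the result follows from (i). Otherwise choose $r\in\mathcal S$ with $r\supset s$ and $|r|=d_s$, and put $v=d_s-|s|$. Take $\omega_j\in\{0,1\}$ and
$$f=1+\epsilon\sum_j\omega_j\chi_j(\mathbf z_s)\sum_i\xi_{ji}\chi_i(\mathbf z_{r\setminus s}),$$
where the $\xi_{ji}$ are independent fair signs. The law of the sample is averaged over these signs.

Let $e_j$ be the tensor power of $\chi^2-\int\chi^2$, placed on cell $j$. By reflection, $(\log f,e_j)$ does not depend on the signs. Expanding the logarithm gives (23) with
$$\lambda=-\frac{\epsilon^2}{2}\Big\{\int\chi^4-\Big(\int\chi^2\Big)^2\Big\}^{|s|}\Big(\int\chi^2\Big)^v+O(\epsilon^3),$$
so $|\lambda|\asymp K^{-2p}$.

The vector $\mathbf Z_s$ is always uniform. Given the cells in which its observed values fall, the groups of observations in different cells are independent, and only group $j$ is affected by $\omega_j$. Suppose that this group has $n_j$ members. With $c_1=(\int\chi^2)^{|r|}\le1$, the chi-squared divergence of its law under $\omega_j=1$ from its uniform law under $\omega_j=0$ is
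$$E\Big(1+c_1\epsilon^2K^{-v}\sum_i\xi_{ji}\xi'_{ji}\Big)^{n_j}-1\le\exp\big(n_j^2\epsilon^4K^{-v}/2\big)-1,$$
where $\xi'$ is an independent copy of $\xi$. The conditional total variation distance is therefore at most $n_j\epsilon^2K^{-v/2}$. Its mean is at most $n\epsilon^2K^{-|s|-v/2}$, which is below $1/2$ for a suitable $K\asymp n^{2/(4p+d_s+|s|)}$. This proves (ii).

*Case* (iii). Choose $r\in\mathcal S$ with $r\supset s$ and $|r_X|=w_s\ge1$, and now use the cells for $\mathbf z_{r_X}$. Take $K\asymp n^{\beta/p}$. Since $\beta w_s>p$, there is a fixed $k\ge1$ such that $n(n/K^{w_s})^k\to0$.

Let $\sigma$ equal $1$ on one half of the unit cube and $-1$ on the other. Let $\zeta\ge0$ be a nonzero smooth bump supported inside the first half. Let $\sigma_j$ and $\zeta_j$ be their copies on cell $j$. Put
$$\phi(\mathbf y)=\prod_{l\in s_Y}(2z_l-1),\qquad\psi(\mathbf x)=\prod_{l\in s_X}\operatorname{sign}(2x_l-1).$$
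The function $\psi$ has a constant value $\psi_j$ on cell $j$.

Fix $0<a_0\le1/2$ with $|\log(1\pm a_0)|\le B$. For $|a_j|\le a_0$ and $\tau_j=\pm1$, define
$$f_{\mathbf X}=1+\sum_ja_j\sigma_j,\qquad f=1+\epsilon\phi\sum_j\frac{\tau_j}{1+a_j}\zeta_j .$$
Each cell has probability $K^{-w_s}$. On cell $j$ the joint density is $1+a_j\sigma_j+\epsilon\tau_j\zeta_j\phi$, which is affine in $(a_j,\tau_j)$.

Let $L_k$ be the Legendre polynomial of degree $k$, so that $|L_k|\le1$ on $[-1,1]$. Define two priors, indexed by $\pm$. Under each, the pairs $(a_j,\tau_j)$ are independent, $a_j$ is uniform on $[-a_0,a_0]$, and
$$E(\tau_j\mid a_j)=\pm\psi_jL_k(a_j/a_0).$$
By orthogonality, the two priors give $(a_j,\tau_j)$ the same moments of total degree at most $k$. The two mixture densities of the sample therefore agree wherever no cell contains more than $k$ observations. The complementary event has probability at most $n(n/K^{w_s})^k$. So the total variation distance between the mixtures tends to zero.

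On the other hand, $\pi_s(\psi\phi)=\psi\phi$. With $c_2=\int\zeta\int\phi^2>0$, it follows that
$$\epsilon^{-1}(h_s,\psi\phi)=c_2K^{-w_s}\sum_j\frac{\psi_j\tau_j}{1+a_j}+O(\epsilon).$$
Under the two priors this converges in probability to
$$\pm\frac{c_2}2\int_{-1}^1\frac{L_k(t)}{1+a_0t}\,dt .$$
By Rodrigues' formula and $k$ integrations by parts, this integral is a nonzero multiple of $\int_{-1}^1(1-t^2)^k(1+a_0t)^{-k-1}dt>0$. Thus every estimate of $h_s$ has error at least $c\epsilon$ with probability at least $1/2-o(1)$ under one of the priors. Since $\epsilon\asymp n^{-\beta}$, this proves (iii) and Theorem 4.
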